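# Sharp Conditions on Additive Noise for Feasibility of Second-Order Limit Points of a Sampling and Penalty Method for Stochastic Programs with Complementarity Constraints and Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which noise distributions keep the Monte Carlo sampling and penalty method of Lin and Fukushima from stalling at an infeasible decision. Let the constraint function be affine or concave in the lower-level variable $y\in\Re^m$, and let the noise be bounded and additive. The answer is governed by the overshoots of the noise components above a level, through the ratio of their second moment to their squared mean. If this ratio never exceeds 3, every point is joined to the feasible set by at most $m$ segments along which no term of the expected penalty increases. If it stays below 3 and no component has an atom at its maximum, as is true for log-concave densities, all accumulation points of second-order stationary points are almost surely feasible. No matrix class or constraint qualification is assumed. Conversely, if the components share a distribution for which the ratio exceeds 3 somewhere, every matrix that is not semimonotone yields infeasible limits of local minimizers, after a suitable shift and column scaling. For $k$ equally likely scenarios, a penalty exponent of order $\log k$ is necessary and sufficient for the above paths to exist for all such data.

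**Key words.** Stochastic mathematical program with complementarity constraints, recourse, Monte Carlo sampling, penalty method, infeasible local minimizer, log-concavity, semimonotone matrix.

## 1 Introduction

Sampling methods for stochastic mathematical programs with equilibrium constraints have been studied for some twenty years [12–15]. In the *here-and-now* model [13], both the upper-level decision $x$ and the lower-level decision $y$ precede the random event, and a nonnegative recourse variable restores complementarity afterwards. Lin and Fukushima [14] charged a quadratic cost for the recourse, eliminated it, and obtained the problem

$$
\begin{aligned}
\min\quad & \mathbb E[f(x,y,\omega)+\sigma\|u(x,y,\omega)\|^2]\\
\text{s.t.}\quad & x\in\mathcal X,\quad y\ge0,\quad y\circ F(x,y,\omega)\le0,\quad \omega\in\Omega\ \text{ a.s.}
\end{aligned}\tag{1.1}
$$

Here $\mathcal X\subseteq\Re^n$ is nonempty and closed, $\Omega\subset\Re^l$ is compact with probability measure $p$, $\sigma>0$, $F$ takes values in $\Re^m$, $u:=\max\{-F,0\}$, and $\circ$ is the componentwise product. We assume that $f$, $F$, and their first and second derivatives in $y$ are continuous in $(x,y,\omega)$.

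Let $v:=\max\{F,0\}$, let $\omega_1,\omega_2,\dots$ be independent samples from $p$, and let $\rho_k\to+\infty$. The method of [14] solves

$$
\min_{x\in\mathcal X,\ y\ge0}\ \theta_k(x,y):=\frac1k\sum_{\ell=1}^k\Big(f(x,y,\omega_\ell)+\sigma\|u(x,y,\omega_\ell)\|^2+\rho_k\sum_{i=1}^m y_i^2\,v_i(x,y,\omega_\ell)^b\Big)\tag{1.2}
$$

with $b=2$. This is our main case, but we allow any fixed exponent $b\ge2$.

Accumulation points of global solutions of (1.2) solve (1.1) [14, Theorem 4.1]. Since (1.2) is nonconvex, however, one normally computes local solutions, and the analysis of stationary points in [14, Theorem 4.2] *assumes* that the accumulation point is feasible. At an infeasible point, no recourse exists on a set of scenarios of positive probability. One can force feasibility by restarting from $y=0$ whenever this lowers $\theta_k$, but that step discards the current decision. We ask when local minimization suffices.

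Related approximation schemes were analyzed by Lin [12] and Liu, Xu and Ye [15], and, for general almost sure conic constraints, by Geiersbach and Milz [9]. The usual conditions that exclude infeasible limits concern the Jacobian of the constraints. They include constraint qualifications at infeasible points [6, Section 4], the $P_0$ property for merit functions [8], and the mixed $P$ property for the elastic mode [1]. For special deterministic constraints, such as orthogonality, there are also results showing that infeasible stationary points of a penalty are strict saddles [11]. To our knowledge, it has not been asked whether the *shape of the distribution* can take the place of a condition on the Jacobian.

We show that it can. The noise is called *additive* if

$$F(x,y,\omega)=\bar F(x,y)+\xi(x,\omega).\tag{1.3}$$

An example is $F=N(\omega)x+My+q(\omega)$ with an arbitrary deterministic matrix $M$. For $b=2$, the decisive condition on each noise component is

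$$\mathbb E[(\xi_i-t)^2\mid\xi_i\ge t]\ \le\ 3\,\big(\mathbb E[\xi_i-t\mid \xi_i\ge t]\big)^2\qquad\text{for all }t<\operatorname{ess\,sup}\xi_i.\tag{1.4}$$

Log-concave densities satisfy it with 2 in place of 3. Our results are the following, where the first three items refer to $b=2$.

- If (1.3) and (1.4) hold and each $\bar F_i$ is concave in $y$, every $y\ge0$ can be moved to the feasible set along at most $m$ segments without increasing any of the $m$ expected penalty terms (Theorem 3.1).
- For affine $\bar F$ and identically distributed noise components, there is an exact dichotomy. Such paths exist for all shifts and positive column scalings if and only if the matrix is semimonotone or (1.4) holds (Theorem 3.2).
- If, in the first item, (1.4) is strict and no component has an atom at its maximum, accumulation points of second-order stationary points of (1.2) are almost surely feasible (Theorem 4.1). No other distribution has this property for all matrices and shifts (Theorem 4.3). Theorem 4.2 treats nonadditive noise when $F$ is concave in $(y,\omega)$.
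- For $k$ equally likely scenarios, additive noise and concave $\bar F$, an exponent $b$ of order $\log k$ is necessary and sufficient for the paths to exist for all data (Theorem 3.3).

A random matrix $M(\omega)$ cannot be allowed in general (Example 4.2). Our results concern feasibility only. We make no claim about boundedness of the iterates or about limiting multipliers.

Several ingredients are classical. The concavity properties of marginals are due to Prékopa [16], Borell [3], and Brascamp and Lieb [4]. Moving along a common tangent of reverse convex constraints is an idea from reverse convex programming [10]. Limits of penalty-type methods are known to inherit stationarity for the infeasibility measure; see, e.g., [2].

Throughout, we write

$$\Phi_i(x,y):=\mathbb E[v_i(x,y,\omega)^b],\qquad V_i:=y_i^2\,\Phi_i,\qquad V:=\sum_{i=1}^mV_i.$$

A point of $\mathcal X\times\Re^m_+$ is feasible to (1.1) exactly when $V=0$. Vector inequalities are componentwise, $\mathbf 1$ is the vector of ones, $\operatorname{supp}y:=\{i\mid y_i\neq0\}$, and $s_+:=\max\{s,0\}$. We abbreviate "with probability one" to "w.p.1".

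## 2 Overshoot Conditions

In this section, $\xi$ is a bounded real random variable with essential supremum $\bar\xi$. For $j>0$ let $\mu_j(t):=\mathbb E[(\xi-t)_+^j]$, and let $\mu_0(t):=p(\xi\ge t)$. Put

$$R(t):=\frac{2(b-1)}{b}\cdot\frac{\mu_{b-2}(t)\,\mu_b(t)}{\mu_{b-1}(t)^2},\qquad t<\bar\xi.$$

**Definition 2.1** *We say $\xi$ satisfies the overshoot condition if $R(t)\le3$ for all $t<\bar\xi$. It satisfies the strict overshoot condition if $R(t)<3$ for all $t<\bar\xi$ and, in the case $b=2$, $p(\xi=\bar\xi)=0$.*

For $b=2$, the overshoot condition is (1.4). Consider

$$\varphi(s):=\mathbb E[(s+\xi)_+^b]=\mu_b(-s).\tag{2.1}$$

Its derivative $\varphi'(s)=b\mu_{b-1}(-s)$ is locally Lipschitz, and both $\varphi$ and $\varphi'$ are positive exactly when $s>-\bar\xi$. If, in addition, $-s$ is not an atom of $\xi$, then $\varphi''(s)=b(b-1)\mu_{b-2}(-s)$ exists and

$$2\varphi(s)\varphi''(s)=R(-s)\,\varphi'(s)^2.\tag{2.2}$$

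**Lemma 2.1** (i) *If $R(t)>r$ for some $t$, then $R(t)>r$ for some $t$ that is not an atom of $\xi$.*

(ii) *The overshoot condition holds if and only if $\varphi^{-1/2}$ is convex on $(-\bar\xi,+\infty)$.*

*Proof.* The function $R$ is left-continuous and there are at most countably many atoms, which gives (i). The derivative of $\varphi^{-1/2}$ is locally Lipschitz and, by (2.2),

$$(\varphi^{-1/2})''(s)=\tfrac14\,\varphi(s)^{-5/2}\varphi'(s)^2\,(3-R(-s))$$

whenever $-s$ is not an atom. Together with (i), this gives (ii). ■

**Lemma 2.2** *The strict overshoot condition holds in each of the following cases.*

(i) *$\xi$ has a log-concave density.*

(ii) *$b\ge2+7\ln(9\Lambda)$, where*
$$\Lambda:=\sup_{\tau>0}\frac{p(\xi\ge\bar\xi-\tau)}{p(\xi\ge\bar\xi-\tau/8)}<+\infty.$$

*Proof.* (i) There are no atoms, and $\varphi$ is log-concave because it is a marginal of a log-concave function [16]. Hence $\varphi\varphi''\le(\varphi')^2$, so $R\le2$.

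(ii) Fix $t<\bar\xi$ and put $\tau:=\bar\xi-t$ and $\zeta:=(\xi-t)_+\in[0,\tau]$. Let $\tilde p$ be the probability measure whose density with respect to $p$ is proportional to $\zeta^{b-2}$, and let $\tilde{\mathbb E}$ be its expectation. Since $7\ln(7/6)>1$,

$$\tilde p(\zeta<3\tau/4)\le\frac{(3\tau/4)^{b-2}\,p(\xi\ge\bar\xi-\tau)}{(7\tau/8)^{b-2}\,p(\xi\ge\bar\xi-\tau/8)}\le\Lambda\Big(\frac67\Big)^{b-2}\le\frac19.$$

Thus $\tilde{\mathbb E}[\zeta]\ge2\tau/3$ and

$$\frac{\mu_{b-2}(t)\mu_b(t)}{\mu_{b-1}(t)^2}=\frac{\tilde{\mathbb E}[\zeta^2]}{(\tilde{\mathbb E}[\zeta])^2}\le\frac{\tau}{\tilde{\mathbb E}[\zeta]}\le\frac32.$$

Therefore $R(t)\le3(b-1)/b<3$. As $b>2$, nothing else is required. ■

**Example 2.1** (a) Let $b=2$. Mix the uniform distributions on $[0,1]$ and $[0,10]$ with weights $0.9$ and $0.1$. The density is nonincreasing on its support, yet $R(0)=(109/30)/0.95^2>4$.

(b) Let $\xi$ have density proportional to $t^{-a-1}$ on $[1,L]$, where $b<a<b+2$. For $L=+\infty$, $\varphi(s)$ is proportional to $(-s)^{b-a}$ when $s<-1$, so $R(2)=2+2/(a-b)>3$. The moments involved converge as $L\to+\infty$. Hence the overshoot condition fails for all large finite $L$.

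## 3 Repair Paths and Traps

In this section, $x$ is fixed and omitted from the notation.

**Definition 3.1** *A repair path from $y\in\Re^m_+$ is a polygonal path in $\Re^m_+$ with at most $m$ segments, leading from $y$ to a zero of $V$, along which each of $V_1,\dots,V_m$ is nonincreasing. A trap is a nonempty compact set $U\subset\Re^m_+$ such that*
$$0<\min_UV<\min_{\partial U}V,$$
*where $\partial U$ is the boundary of $U$ relative to $\Re^m_+$.*

If every point has a repair path, there is no trap. Indeed, a repair path from a minimizer of $V$ over a trap $U$ could not meet $\partial U$, so it would stay in $U$, where $V>0$.

**Theorem 3.1** *Let $F(y,\omega)=\bar F(y)+\xi(\omega)$. Suppose that each $\bar F_i$ is concave and each $\xi_i$ satisfies the overshoot condition. Then every $y\in\Re^m_+$ has a repair path.*

*Proof.* Let $\varphi_i$ be the function (2.1) for $\xi_i$, so that $\Phi_i(y)=\varphi_i(\bar F_i(y))$. Suppose $V(y)>0$ and let $T:=\operatorname{supp}y$. We use only directions $d$ with $\operatorname{supp}d\subseteq T$. Let $B$ be the square matrix indexed by $T$ and defined by

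$$(Bd)_i:=\begin{cases}\nabla V_i(y)^Td,& V_i(y)>0,\\ \nabla\bar F_i(y)^Td,&V_i(y)=0.\end{cases}$$

(a) We first show that, if $Bd\le0$, each $V_i(y+td)$ is nonincreasing in $t\ge0$ as long as $y+td\ge0$.

For $i\notin T$, the function is identically zero. If $i\in T$ and $V_i(y)=0$, concavity makes $\bar F_i(y+td)$ nonincreasing, so $\Phi_i$ remains zero.

Let $V_i(y)>0$ and put $\eta(t):=\Phi_i(y+td)^{-1/2}$. The function $\varphi_i^{-1/2}$ is nonincreasing, and it is convex by Lemma 2.1. Since $\bar F_i$ is concave, $\eta$ is finite and convex on an interval $[0,t_1)$ with $t_1\le+\infty$, and $V_i(y+td)=0$ for $t\ge t_1$. On $[0,t_1)$ we have $V_i(y+td)^{1/2}=(y_i+td_i)/\eta(t)$, whose derivative has the sign of

$$\psi(t):=d_i\eta(t)-(y_i+td_i)\eta'(t).$$

The function $\psi$ is locally Lipschitz and $\psi'(t)=-(y_i+td_i)\eta''(t)\le0$ almost everywhere. Also $\psi(0)\le0$, because $(Bd)_i\le0$. Hence $\psi\le0$, as required.

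(b) We next choose the direction. If $B$ is singular, take $d\ne0$ with $Bd=0$, with its sign chosen so that $d$ has a negative entry. Otherwise take $d:=-B^{-1}\mathbf 1$. In both cases (a) applies.

If $d$ has a negative entry, we move along $d$ until a coordinate vanishes, which reduces the support. In the remaining case, $d\ge0$ and $Bd=-\mathbf 1$. For $V_i(y)>0$ this reads

$$2y_id_i\Phi_i(y)+y_i^2\varphi_i'(\bar F_i(y))\,\nabla\bar F_i(y)^Td=-1.$$

It follows that $\nabla\bar F_i(y)^Td<0$ for every $i\in T$. By concavity, $\bar F_i(y+td)\to-\infty$ for these $i$. Since $\xi$ is bounded, $V(y+td)=0$ for large $t$.

Thus each segment either ends at a zero of $V$ or reduces the support. As $V(0)=0$, at most $m$ segments are needed. ■

We now determine what happens without the overshoot condition.

**Definition 3.2** [5] *A matrix $M\in\Re^{m\times m}$ is semimonotone if, for every nonzero $y\ge0$, there is an index $i$ with $y_i>0$ and $(My)_i\ge0$.*

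This class contains all $P_0$-matrices and all copositive matrices. In the next theorem, the matrix $D$ represents a change of the units in which the components of $y$ are measured.

**Theorem 3.2** *Let $M\in\Re^{m\times m}$, and let $\xi_1,\dots,\xi_m$ be bounded and identically distributed, with arbitrary dependence. For $q\in\Re^m$ and a positive diagonal matrix $D$, consider*
$$F(y,\omega)=MDy+q+\xi(\omega).$$
*The following statements are equivalent.*

(i) *$M$ is semimonotone or $\xi_1$ satisfies the overshoot condition.*

(ii) *For all $q$ and $D$, every $y\in\Re^m_+$ has a repair path.*

(iii) *For all $q$ and $D$, there is no trap.*

*Moreover, if $M$ is not semimonotone and $R(t)>4$ for some $t$, there is a trap with $D=I$ and a suitable $q$.*

*Proof.* We already know that (ii) implies (iii).

Assume (i). By Theorem 3.1, we need only treat semimonotone $M$. Let $T:=\operatorname{supp}y\neq\emptyset$ and $B:=(MD)_{TT}$. Then $B$ is semimonotone, and so is its transpose (see the appendix). Hence no $c\ge0$ satisfies $B^Tc<0$. By Ville's theorem of the alternative, some nonzero $d\ge0$ satisfies $Bd\ge0$. Along $y-td$, both $y_i$ and $F_i$ are nonincreasing for $i\in T$. So all $V_i$ are nonincreasing until a coordinate vanishes. Repeating this step gives (ii).

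It remains to construct a trap when (i) fails.

(a) *Reduction to a submatrix.* By the appendix, $M$ has a principal submatrix $A=M_{JJ}$ such that $P:=-A^{-1}$ exists and is nonnegative and irreducible. By Lemma 2.1, there is a point $t$, not an atom, with $r:=R(t)>3$. Put $\varphi_0:=\varphi(-t)$ and $\beta:=\varphi'(-t)/\varphi_0>0$. For positive vectors $\bar y,c\in\Re^J$ to be chosen, let

$$\lambda_i:=c_i/\bar y_i^2,\qquad q_J:=-t\mathbf 1-A\bar y,\qquad W(y):=\sum_{i\in J}\lambda_i\,y_i^2\,\varphi\big((Ay+q_J)_i\big).$$

Then $W(\bar y)>0$, and $W$ is twice differentiable at $\bar y$. For a direction $d\neq0$, write $\delta_i:=d_i/\bar y_i$ and $\gamma:=\beta Ad\ne0$, and let $\|\gamma\|_c^2:=\sum_ic_i\gamma_i^2$. By (2.2),

$$\nabla W(\bar y)^Td=\varphi_0\,c^T(2\delta+\gamma),\tag{3.1}$$

$$
\begin{aligned}
d^T\nabla^2W(\bar y)d&=\varphi_0\sum_{i\in J}c_i\Big(2\delta_i^2+4\delta_i\gamma_i+\frac r2\gamma_i^2\Big)\\
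&=\varphi_0\Big(2\|\delta+\gamma\|_c^2+\frac{r-4}2\|\gamma\|_c^2\Big).
\end{aligned}\tag{3.2}
$$

(b) *Choice of $\bar y$ and $c$.* Let $\bar y:=(2/\beta)P\mathbf 1>0$ and $K:=\operatorname{diag}(P\mathbf 1)^{-1}P$. Then $K$ is an irreducible stochastic matrix and $\delta=-K\gamma/2$. Let $c>0$ be its stationary distribution, so that $c^TK=c^T$. Then (3.1) vanishes. By Jensen's inequality,

$$\|K\gamma\|_c^2\le\sum_{i,j}c_iK_{ij}\gamma_j^2=\|\gamma\|_c^2.$$

Hence $\|\delta+\gamma\|_c\ge\|\gamma\|_c/2$, and (3.2) is at least $\varphi_0(r-3)\|\gamma\|_c^2/2>0$. Thus $\bar y$ is a strict local minimizer of $W$.

If $R$ exceeds 4 somewhere, we take $r>4$ and choose differently. Now (3.2) is positive for all $\bar y$ and $c$. Let $\kappa_0,\kappa_1>0$ be the smallest and largest entries of $(2/\beta)P^T\mathbf 1$. The map $y\mapsto((2/\beta)P^Ty)^{1/2}$, with componentwise square roots, sends $[\kappa_0,\kappa_1]^J$ into itself. Let $\bar y$ be a fixed point, which exists by Brouwer's theorem, and let $c:=\bar y\circ\bar y$. Then $\beta A^Tc=-2\bar y$, so (3.1) vanishes. Again $\bar y$ is a strict local minimizer, and this time $\lambda=\mathbf 1$.

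(c) *The remaining coordinates.* Let $D_{ii}:=\lambda_i^{-1/2}$ for $i\in J$ and $D_{jj}:=1$ for $j\notin J$. Then $V(y_J,0)=W(D_{JJ}y_J)$. By (b), there is a closed ball $U_0$ in the open positive orthant of $\Re^J$ with

$$0<\alpha_0:=\min_{U_0}V(\cdot,0)<\alpha_1:=\min_{\partial U_0}V(\cdot,0).$$

Let $U:=\{y\mid y_J\in U_0,\ 0\le y_j\le\epsilon\text{ for }j\notin J\}$. Choose $\epsilon>0$ so small that, on $U$, the sum $\sum_{i\in J}V_i(y)$ differs from $V(y_J,0)$ by less than $\frac12\min\{\alpha_0,\alpha_1-\alpha_0\}$. This sum does not involve $q_j$ for $j\notin J$. We may therefore take each such $q_j$ so large that $\epsilon^2\Phi_j>\alpha_1$ on $U$.

Then $0<\min_UV\le\alpha_0$. At a point of $\partial U$, either $y_J\in\partial U_0$ or $y_j=\epsilon$ for some $j\notin J$. In both cases $V>\alpha_0$. Hence $U$ is a trap. ■

Empirical distributions need not satisfy (1.4). The next result applies to the sampled penalty in (1.2) for a fixed $k$.

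**Theorem 3.3** *Let $p$ give mass $1/k$ to each of $k$ scenarios, with repetitions allowed.*

(i) *If $b\ge2+7\ln(9k)$, then every $y\in\Re^m_+$ has a repair path, for every additive noise and every $\bar F$ with concave components.*

(ii) *If $2\le b\le1+\log_{10}(k-1)$, there is a noise on $k$ such scenarios for which every matrix that is not semimonotone has a trap, for some $q$ and $D$ as in Theorem 3.2.*

*Proof.* (i) Each $\xi_i$ has mass at least $1/k$ at its maximum, so $\Lambda\le k$. Apply Lemma 2.2(ii) and Theorem 3.1.

(ii) Let $a:=(k-1)^{-1/(b-1)}\le1/10$. Let every $\xi_i$ equal 1 in one scenario and $a$ in the others. Then $k\mu_j(0)=1+a^{j-b+1}$, and so

$$R(0)=\frac{2(b-1)}b\cdot\frac{(1+a^{-1})(1+a)}4\ge\frac{121}{40}>3.$$

Theorem 3.2 completes the proof. ■

## 4 Convergence Analysis

We return to problems (1.2), with $b$ fixed and an arbitrary sequence $\rho_k\to+\infty$. For a function $G$ and a direction $d\in\Re^m$, let

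$$\Delta G(x,y;d):=\limsup_{t\downarrow0}\frac{G(x,y+td)+G(x,y-td)-2G(x,y)}{t^2}.$$

**Definition 4.1** *A sequence $\{(x^k,y^k)\}\subset\mathcal X\times\Re^m_+$ is second-order stationary if there are numbers $\epsilon_k\to0$ such that*
$$|\nabla_y\theta_k(x^k,y^k)^Td|\le\epsilon_k\rho_k\|d\|,\qquad\Delta\theta_k(x^k,y^k;d)\ge-\epsilon_k\rho_k\|d\|^2\tag{4.1}$$
*whenever $\operatorname{supp}d\subseteq\operatorname{supp}y^k$.*

Local minimizers of (1.2) satisfy (4.1) with $\epsilon_k=0$. The definition also covers inexact solutions, even with errors $\epsilon_k\rho_k$ that tend to infinity.

### 4.1 Limiting behavior of second-order stationary points

For a direction $d$, write $F_i':=\nabla_yF_i^Td$ and $F_i'':=d^T\nabla_y^2F_i\,d$. When $b=2$, we interpret $v_i^{b-2}$ as the indicator of $\{F_i\ge0\}$. Define

$$\Phi_i'(d):=b\,\mathbb E[v_i^{b-1}F_i'],\qquad\Phi_i''(d):=b\,\mathbb E\big[(b-1)v_i^{b-2}(F_i')^2+v_i^{b-1}F_i''\big],$$

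$$Q(x,y;d):=\sum_{i=1}^m\Big(2d_i^2\Phi_i+4y_id_i\Phi_i'(d)+y_i^2\Phi_i''(d)\Big).\tag{4.2}$$

**Lemma 4.1** *W.p.1, every accumulation point $(x^*,y^*)$ of every second-order stationary sequence satisfies*
$$\nabla_yV(x^*,y^*)^Td=0,\qquad Q(x^*,y^*;d)\ge0\qquad\text{whenever }\operatorname{supp}d\subseteq\operatorname{supp}y^*.\tag{4.3}$$

*Proof.* W.p.1, the empirical measures $p_k$ converge weakly to $p$ [7, Theorem 11.4.1]. We work on this event and pass to a subsequence with $(x^k,y^k)\to(x^*,y^*)$. The product of $p_k$ with the point mass at $(x^k,y^k)$ then converges weakly as well. By the portmanteau theorem,

$$\limsup_{k\to\infty}\int\psi(x^k,y^k,\omega)\,dp_k\le\int\psi(x^*,y^*,\omega)\,dp\tag{4.4}$$

for every locally bounded upper semicontinuous $\psi$. If $\psi$ is continuous, the integrals converge to the right-hand side.

Fix $d$ with $\operatorname{supp}d\subseteq\operatorname{supp}y^*$. It is admissible in (4.1) for large $k$. Dividing the first inequality of (4.1) by $\rho_k$ and passing to the limit gives the first part of (4.3).

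Let $\psi_i(x,y,\omega)$ be the integrand whose expectation is the $i$th term of (4.2). It is locally bounded and upper semicontinuous. If $b>2$ or $F_i\ne0$, the second difference quotient of $y_i^2v_i^b$ converges to $\psi_i$. If $b=2$ and $F_i=0$, it converges to $y_i^2(F_i')^2$, while $\psi_i=2y_i^2(F_i')^2$. The same calculation bounds the limiting second differences of $f+\sigma\|u\|^2$ by a constant $C$ near $(x^*,y^*)$, uniformly in $\omega$. Hence

$$-\epsilon_k\|d\|^2\le\frac C{\rho_k}+\sum_{i=1}^m\int\psi_i(x^k,y^k,\omega)\,dp_k,$$

and (4.4) gives the second part of (4.3). ■

The next lemma rests on the fact that each penalty term comes with its own variable $y_i$.

**Lemma 4.2** *Let $(x^*,y^*)\in\mathcal X\times\Re^m_+$ satisfy (4.3). Suppose that, at this point, each $i\in\operatorname{supp}y^*$ satisfies one of the following conditions:*

(a) *$\Phi_i=0$ and $\Phi_i''(d)=0$ for all $d$;*

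(b) *$\Phi_i>0$ and there is $r_i<3$ with $2\Phi_i\Phi_i''(d)\le r_i\Phi_i'(d)^2$ for all $d$.*

*Then $V(x^*,y^*)=0$.*

*Proof.* Suppose that $S:=\{i\mid V_i(x^*,y^*)>0\}$ is nonempty. For $i\notin S$, the nonnegative function $V_i$ vanishes at $(x^*,y^*)$, and hence so does its gradient in $y$. By (4.3), the $|S|$ vectors $\nabla_{y_S}V_i\in\Re^S$, $i\in S$, sum to zero. They do not span $\Re^S$, so some $d\ne0$ with $\operatorname{supp}d\subseteq S$ is orthogonal to all of them. That is,

$$y_i^*\,\Phi_i'(d)=-2d_i\Phi_i,\qquad i\in S.\tag{4.5}$$

For $i\notin S$, the $i$th term of (4.2) is zero, because $d_i=0$ and either $y_i^*=0$ or (a) holds. For $i\in S$, (4.5) and (b) bound the $i$th term by $(2-8+2r_i)d_i^2\Phi_i$. Therefore

$$Q(x^*,y^*;d)\le2\sum_{i\in S}(r_i-3)\,d_i^2\,\Phi_i<0,$$

which contradicts (4.3). ■

**Theorem 4.1** *Let $F$ have the form (1.3). Suppose that, for every $x\in\mathcal X$ and every $i$, the function $\bar F_i(x,\cdot)$ is concave and $\xi_i(x,\cdot)$ satisfies the strict overshoot condition. Then, w.p.1, every accumulation point of every second-order stationary sequence is feasible to (1.1).*

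*Proof.* By Lemma 4.1, it suffices to check the hypotheses of Lemma 4.2. Fix $i$ and put $t:=-\bar F_i(x^*,y^*)$. Let $\mu_j$, $R$ and $\bar\xi$ refer to $\xi_i(x^*,\cdot)$. The quantities $F_i'$ and $F_i''\le0$ are deterministic, so

$$\Phi_i=\mu_b(t),\qquad\Phi_i'(d)=b\mu_{b-1}(t)F_i',\qquad\Phi_i''(d)=b(b-1)\mu_{b-2}(t)(F_i')^2+b\mu_{b-1}(t)F_i''.$$

If $t\ge\bar\xi$, all three moments vanish, where for $b=2$ we use the absence of an atom at $\bar\xi$. Thus (a) holds. If $t<\bar\xi$, then (b) holds with $r_i=R(t)$. ■

**Remark 4.1** Theorem 4.1 covers $F=N(\omega)x+My+q(\omega)$ for *every* matrix $M$, provided that each component of $N(\omega)x+q(\omega)$ has a log-concave density for all $x\in\mathcal X$. This is the case if $N$ is constant and $q$ is uniform or truncated normal on a convex body. By Lemma 2.2(ii), it also covers any noise with uniformly bounded $\Lambda$ once $b$ is large enough.

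For nonadditive noise, we use the following form of the theorem of Borell [3] and Brascamp and Lieb [4]. Let $H>0$ be defined on an open convex subset of $\Re^m\times\Re^l$, and suppose that $H^{-1/s}$ is convex for some $s>l$. If the integrals of $H(y,\cdot)$ over the sections of this set are finite, then $y\mapsto(\int H(y,\omega)\,d\omega)^{-1/(s-l)}$ is convex on its projection.

**Theorem 4.2** *Let $\Omega$ be convex with nonempty interior. Let $p$ have a density $\pi$, positive on the interior, such that $\pi^{-1/\nu}$ is convex there for some $\nu>l+b+2$. Suppose that each $F_i(x,\cdot,\cdot)$ is concave on $\Re^m\times\Omega$. If $b=2$, suppose also that no function $F_i(x,y,\cdot)$ attains its maximum on a set of positive probability. Then the conclusion of Theorem 4.1 holds.*

*Proof.* We again check the hypotheses of Lemma 4.2. If $\Phi_i=0$, then $F_i(x^*,y^*,\cdot)\le0$ on $\Omega$. Hence $v_i^{b-2}=0$ almost surely, by the extra assumption when $b=2$, and (a) holds.

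Let $\Phi_i>0$. The concave function $F_i(x^*,y^*,\cdot)$ takes a positive value. Its zeros therefore lie on the boundary of the convex set where it is nonnegative, which is a null set. By dominated convergence, $\Phi_i'(d)$ and $\Phi_i''(d)$ are the first and second derivatives of $t\mapsto\Phi_i(x^*,y^*+td)$ at zero.

On the open convex set $\{(y,\omega)\mid\omega\in\operatorname{int}\Omega,\ F_i(x^*,y,\omega)>0\}$, put $H:=F_i^b\pi$. With $a:=b/(\nu-b)$,

$$H^{-1/(\nu-b)}=(\pi^{-1/\nu})^{1+a}\,F_i^{-a}.$$

The function $(s_1,s_2)\mapsto s_1^{1+a}s_2^{-a}$ is convex on the positive quadrant, increasing in $s_1$ and decreasing in $s_2$. So the right-hand side is convex. Consequently $\Phi_i(x^*,\cdot)^{-1/(\nu-b-l)}$ is convex near $y^*$. Differentiating twice gives (b) with $r_i=2+2/(\nu-b-l)<3$. ■

Every log-concave density that is positive on the interior of $\Omega$ meets the assumption on $\pi$.

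### 4.2 Infeasible limit points

**Theorem 4.3** *Let $\mathcal X$ be compact.*

(i) *Suppose that $F$ does not depend on $x$ and has a trap $U$. Then, for every $f$ and $\sigma$, w.p.1 problem (1.2) has a local minimizer in $\mathcal X\times U$ for all large $k$. All accumulation points of these minimizers are infeasible.*

(ii) *Suppose that a bounded random variable $\xi$ violates the strict overshoot condition. Then there are $m\le3$, $M$ and $q$ such that, for $f=0$ and $F=My+q+\xi\mathbf 1$, w.p.1 some second-order stationary sequence converges to an infeasible point.*

*Proof.* (i) By (4.4) and compactness, w.p.1 $\theta_k/\rho_k\to V$ uniformly on $\mathcal X\times U$. For large $k$, a minimizer of $\theta_k$ over $\mathcal X\times U$ therefore has $y\notin\partial U$, and it is a local minimizer of (1.2). Finally, $V>0$ on the compact set $U$.

(ii) We keep $x^k$ constant. Let $V^k$ be the function $V$ formed with $p_k$. The recourse term is convex and has a locally bounded gradient. It thus suffices to find $y^k\to y^*>0$ with $V(y^*)>0$, $\nabla V(y^*)=0$ and $\Delta V^k(y^k;d)\ge-o(1)\|d\|^2$.

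Suppose first that $R(t)\ge3$ for some $t<\bar\xi$. Let $m=1$ and

$$y^*:=\frac{2\mu_b(t)}{b\mu_{b-1}(t)},\qquad F:=y^*-y-t+\xi.$$

Then $V(y^*)>0$ and $V'(y^*)=0$. Choose positive $y^k\uparrow y^*$ with $F(y^k,\omega_\ell)\ne0$ for $\ell\le k$. Then $V^k$ is twice differentiable at $y^k$, and every sample with $\xi\ge t$ has $F(y^k,\omega_\ell)>0$. By the strong law of large numbers, w.p.1

$$
\begin{aligned}
\liminf_{k\to\infty}(V^k)''(y^k)&\ge2\mu_b(t)-4by^*\mu_{b-1}(t)+b(b-1)(y^*)^2\mu_{b-2}(t)\\
&=2\mu_b(t)(R(t)-3)\ \ge\ 0.
\end{aligned}
$$

Suppose next that $b=2$ and $p(\xi=\bar\xi)>0$. After a shift, $\bar\xi=0$. Let $m=3$ and $F_1:=1-y_1+\xi$. Then $V_1$ has a positive maximum over $y_1\in[0,1]$ at some $a\in(0,1)$. Put

$$F_2:=y_1-a+\xi,\qquad F_3:=a-y_1+\xi,\qquad y^k:=y^*:=(a,L,L).$$

We have $V(y^*)>0$ and $\nabla V(y^*)=0$. The first penalty term contributes at least $-Cd_1^2$ to $\Delta V^k(y^*;d)$, with $C$ independent of $k$ and $L$. The other two contribute $2L^2p_k(\xi=0)\,d_1^2$. If $2L^2p(\xi=0)>C$, then w.p.1 the sum is nonnegative for all large $k$. ■

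**Remark 4.2** The bound $l+b+2$ in Theorem 4.2 cannot be lowered. Let $l+b<\nu<l+b+2$, and let $\pi$ be proportional to $t^{-\nu}$ on

$$\Omega=\{(t,s)\in\Re\times\Re^{l-1}\mid1\le t\le L,\ 0\le s\le t\mathbf 1\}.$$

Then $\pi^{-1/\nu}$ is linear, and $\xi:=t$ has the distribution of Example 2.1(b) with $a=\nu-l$. For large $L$, Theorems 3.2 and 4.3(i) with $m=1$ and $M=-1$ give infeasible limits of local minimizers.

**Example 4.1** (a) *The second-order condition is needed.* Let $b=2$, $m=1$ and $F=1-y+\xi$, with $\xi$ uniform on $[-1,0]$. Then $V=y^2(1-y)_+^3/3$, whose derivative changes sign at $2/5$. Since $\theta_k'/\rho_k\to V'$ locally uniformly, w.p.1 some stationary points of (1.2) converge to the infeasible point $2/5$.

(b) *Noise can remove infeasible limits.* Let $b=2$ and

$$F=(2-y_1,\ y_1-1,\ 1-y_1)^T,\qquad f=(y_2-2)^2+(y_3-2)^2.$$

Near $(1,2,2)$, with $y_1=1+t$, we have $\|u\|^2=t^2$ and $V\ge(1-t^2)^2+3t^2\ge1+t^2$. So the infeasible point $(1,2,2)$ is a strict local minimizer of (1.2) for every $k$. Now add to each component of $F$ any bounded noise with a log-concave density, however small. By Theorem 4.1, w.p.1 all accumulation points of local minimizers become feasible.

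**Example 4.2** *A random matrix can create traps under uniform noise.* Let $\omega$ be uniform on $[0,1]$ and

$$F(y,\omega)=M(\omega)(y-\mathbf 1)+\epsilon\mathbf 1,\qquad M(\omega)=\begin{pmatrix}1+4\omega&-2\\-2&5-4\omega\end{pmatrix}.$$

Every $M(\omega)$ is symmetric positive definite. Let $U:=[\frac12,\frac32]^2$ and $s:=y-\mathbf 1$. A point $y\in U$ is feasible exactly when

$$\max\{s_1-2s_2,\ \ s_2-2s_1,\ \ 5s_1-2s_2,\ \ 5s_2-2s_1\}\le-\epsilon.$$

These inequalities imply $2\epsilon\le s_1+s_2\le-2\epsilon/3$. For $\epsilon=0$, their only solution is $s=0$, so $\min_UV<\min_{\partial U}V$. This strict inequality persists for small $\epsilon>0$, and then $U$ contains no feasible point. Hence $U$ is a trap.

## 5 Conclusions

For bounded additive noise and constraint functions concave in the lower-level variable, we have shown that a one-dimensional moment inequality can replace all conditions on the Jacobian in securing feasibility. Its weak form gives monotone paths to the feasible set with at most $m$ segments. Its strict form characterizes the distributions for which second-order limit points are feasible for all such problems. In the affine case with identically distributed noise components, semimonotonicity is exactly what is needed, over all shifts and scalings, when the weak inequality fails. We have not characterized traps for a fixed matrix when only some noise components satisfy the inequality, or when the matrix itself is random.

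## Appendix: Matrices that are not semimonotone

The following facts belong to the theory of semimonotone and almost semimonotone matrices [5, 17, 18]. We include a proof for completeness.

*If $M$ is not semimonotone, it has a nonsingular principal submatrix $A$ such that $P:=-A^{-1}$ is nonnegative and irreducible. Moreover, $M^T$ is not semimonotone.*

*Proof.* A matrix fails to be semimonotone exactly when some principal submatrix $A=M_{JJ}$ and some $\hat y>0$ satisfy $A\hat y<0$. Choose $J$ minimal with this property.

(i) We claim that $Ay\le0$ implies $y\ge0$. If $y$ had a negative entry, some $t>0$ would make $\tilde y:=\hat y+ty$ nonnegative with a zero entry. Since $A\tilde y<0$, we have $\tilde y\ne0$. The support of $\tilde y$ would then contradict the minimality of $J$.

In particular, $Ay=0$ implies $\pm y\ge0$, so $A$ is nonsingular. Applying the claim to the columns of $P$ gives $P\ge0$.

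(ii) Suppose that $P_{J_1J_2}=0$ for a partition of $J$ into nonempty sets $J_1$ and $J_2$. Then $A_{J_1J_2}=0$ as well, so $A_{J_1J_1}\hat y_{J_1}<0$. This contradicts minimality, and hence $P$ is irreducible.

(iii) The vector $y:=P^T\mathbf 1$ is positive and satisfies $A^Ty=-\mathbf 1$. Therefore $M^T$ is not semimonotone. ■
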